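# SEAR: Optimal System Identification in Low Rank MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the number of episodes needed to learn the dynamics of a low rank MDP with unknown features, under the system identification criterion of Agarwal, Kakade, Krishnamurthy and Sun (2020). For rank $d$, $K$ actions, horizon $H$, model class $\Theta$ and accuracy $\varepsilon$, the minimax rate is, up to logarithms,
$$dK\log|\Theta|\,\Big(\frac{H}{\varepsilon^2}+\frac{H^2}{\varepsilon}\Big).$$
Our algorithm, SEAR, attains it in polynomial time using maximum likelihood and sampling oracles, and its leading term is optimal up to a universal constant. The algorithm is not told the rank. It also succeeds when the unknown features are infinite dimensional and merely bounded in norm.

## 1 Introduction

An agent that has learned the dynamics of its environment can reuse them for many tasks. When the state space is large, this requires learning a representation from data that the agent must itself find by exploring. Low rank MDPs are a standard model of this problem. The main theorem of Agarwal et al. (2020) shows that their algorithm, FLAMBE, learns every transition operator of a low rank MDP, accurately under every policy, from polynomially many episodes.

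How many episodes does this task require? Cheng et al. (2023) lowered the polynomial substantially. Huang and Cheng (2026) settled the related problem of optimizing a known reward, whose rate is $H^2dK\log|\Theta|/\varepsilon^2$ when returns are scaled to $[0,1]$. Their lower bound applies to any method that makes whole trajectories $\varepsilon$-accurate in total variation, since such a model yields a $2\varepsilon$-optimal policy.

We show that system identification is cheaper, by a factor of $\min(H,1/\varepsilon)$ up to logarithms. Finding the reachable states costs $H^2/\varepsilon$, estimating the transitions there costs $H/\varepsilon^2$, and both costs are necessary.

| Result | Goal | Episodes |
|---|---|---|
| FLAMBE (Agarwal et al., 2020) | identification | $H^{22}d^7K^9/\varepsilon^{10}$ |
| RAFFLE (Cheng et al., 2023) | identification | $H^3d^2K(d^2+K)/\varepsilon^2$ |
| Huang and Cheng (2026) | one known reward | $H^2dK/\varepsilon^2$ |
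| **SEAR (Theorem 1a)** | identification | $dK(H/\varepsilon^2+H^2/\varepsilon)$ |
| **Lower bound (Theorem 3)** | identification | $dK(H/\varepsilon^2+H^2/\varepsilon)$ |

*Table 1. Sample complexity in low rank MDPs, omitting $\log|\Theta|$ and other logarithms.*

**Our contributions.**

1. **The minimax rate.** We give an oracle-efficient algorithm and matching lower bounds for both terms in Table 1.
2. **Weaker assumptions.** The usual definition of a low rank MDP bounds both the dimension and the norms of the embeddings. SEAR needs only one of these conditions, and only for the true environment. Under a norm bound $B$ alone, we show that the rate is $B^2K\min(\sqrt K,1/\varepsilon)\log|\Theta|/\varepsilon^2$, up to horizon and logarithmic factors.

## 2 Low Rank MDPs

An episode consists of state-action pairs $z_h=(x_h,a_h)$ for $h=0,\dots,H-1$, where $x_{h+1}\sim T_h(\cdot\mid z_h)$ and $H\ge2$. There are $K$ actions, and $z_0$ is fixed. Transitions have densities with respect to a $\sigma$-finite measure on the state space $\mathcal X$, which we omit from integrals. We call $T_h(\cdot\mid z)$ a *row* of $T_h$. Policies may depend on the history, and $\mathbb E_\pi$ denotes expectation in the environment.

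We write $\mathrm{TV}(p,q)=\frac12\int|p-q|$ and $\mathsf H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. We often use $\mathrm{TV}^2\le\mathsf H^2$ for probability densities, and the pointwise bound $p\le2q+2(\sqrt p-\sqrt q)^2$.

**Definition 1.** The MDP has *rank at most $d$* if the rows of each $T_h$ span a space of dimension at most $d$. It has *norm at most $B$* if, for each $h$, there is a measurable map $\phi_h$ into the unit ball of a separable Hilbert space such that every measurable $g:\mathcal X\to[0,1]$ satisfies
$$\int T_h(\cdot\mid z)\,g=\langle\phi_h(z),w_g\rangle\quad\text{for all }z,\text{ for some }w_g\text{ with }\|w_g\|\le B.$$

Taking $g=1$ shows that $B\ge1$. Agarwal et al. assume both conditions, with $B=\sqrt d$.

**Function approximation.** We make the following assumption throughout.

**Assumption 1 (Realizability).** The learner has a finite class $\Theta$ of transition densities that contains every $T_h$.

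For embedding classes $\Phi$ and $\Upsilon$, take $\Theta=\{\langle\phi,\mu\rangle:\phi\in\Phi,\mu\in\Upsilon\}$, so that $|\Theta|\le|\Phi||\Upsilon|$.

**Learning goal.** The learner must output $\hat T_0,\dots,\hat T_{H-1}$ with
$$\mathbb E_\pi\Big[\mathrm{TV}\big(\hat T_h(\cdot\mid z_h),\,T_h(\cdot\mid z_h)\big)\Big]\le\varepsilon\qquad\text{for all }\pi\text{ and }h.\tag{1}$$
This is the criterion of the FLAMBE theorem. Our outputs lie in $\Theta$. For embedding classes, the learned features therefore approximate every Bellman backup, by Lemma 1 of Agarwal et al.

## 3 Related work

**Low rank MDPs.** Uehara et al. (2022) and Cheng et al. (2023) combine maximum likelihood with elliptical bonuses. Modi et al. (2021) and Mhammedi et al. (2023) give model-free methods, which do not estimate the transitions.

The closest work is that of Huang and Cheng (2026), and our exploration step shares several ideas with it. They measure uncertainty with nonnegative next-state test functions, count only the first uncertain event on a trajectory, randomize actions at rate $1/(2H)$, and use the volume of a zonotope as a potential. Our count of escape episodes under bounded rank is a version of their argument. Their lower bound also lets an informed policy wait for a favorable state. We add the refinement step and its logarithm-free count, a state-dependent probing rule that handles unbounded rank, and lower bounds for (1).

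**Coverage.** Xie et al. (2023) introduced coverability and its potential argument, which Lemma 9(a) refines. Amortila et al. (2024b) explore under coverability using estimation and planning oracles. Clipped density ratios appear in Huang et al. (2023) and Amortila et al. (2024a).

**High dimensional features.** For known features, Yang et al. (2020) give bounds in terms of information gain, and Golowich et al. (2023) treat $\ell_1$-bounded factorizations.

## 4 Structure of bounded rank and bounded norm MDPs

Bounded norm does not imply bounded rank. If some probability density $\nu$ satisfies $\int T_h(\cdot\mid z)^2/\nu\le B^2$ for all $z$, then the norm is at most $B$: take $\phi_h(z)=T_h(\cdot\mid z)/(B\nu)$ and $w_g=Bg$ in $L_2(\nu)$. For example, the dynamics $x'=F(z)+\mathcal N(0,I)$ with $\|F\|\le r$ have $B^2\le e^{r^2}$ in every dimension, and typically have infinite rank.

Each condition limits how different the rows can be.

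**Proposition 1.** Let $p_1,\dots,p_n$ be rows of $T_h$, or mixtures of rows.

(a) If the rank is at most $d$, then $\int\max_tp_t\le d$.

(b) If the norm is at most $B$, then $\int(\sum_t\omega_tp_t^2)^{1/2}\le B(8\sum_t\omega_t)^{1/2}$ for all $\omega_t\ge0$.

Over two steps, the norm condition gives a bound of the first kind.

**Proposition 2.** Suppose the norm is at most $B$. If $q_1,\dots,q_n$ are the state densities of any $n$ policies at a common step, then $\int\max_tq_t\le8B^2\sqrt K$.

## 5 Main results

**Definition 2 (Oracles).** MLE takes a list of transitions and returns a member of $\Theta$ of maximum likelihood. SAMP draws from a given row of a returned model. We also evaluate returned densities at given points.

### 5.1 Algorithm description

SEAR stands for "Self-stopping Escape And Refine". Its parameters are
$$\beta=\log(10H|\Theta|/\delta),\qquad\gamma=\varepsilon/9,\qquad m=24000K\beta,\qquad\theta=\gamma/m.$$
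When the step is clear, $p_z$ and $\hat p_z$ denote the true and currently fitted rows.

**Data.** Each transition $(z,y)$ observed at step $h$ is stored in a list $D_h$. It is stored with a *probing function* $g:\mathcal X\to[0,1]$, chosen before $y$ is seen. With probability $g(y)$ the learner *probes*: it plays a uniform action at $y$, stores that transition in $D_{h+1}$ with $g=0$, and abandons the episode. At step $H-1$ we always take $g=0$. The true and fitted intensities of probing are
$$N_h=\sum_{(z,y,g)\in D_h}g\,p_z,\qquad\hat N_h=\sum_{(z,y,g)\in D_h}g\,\hat p_z.$$

**Killing.** For $h\le H-2$, let $\lambda_h(z)\in(0,1/m]$ be the unique solution of
$$\int(\hat p_z-\lambda\hat N_h)_+=m\lambda.\tag{2}$$
Put $u_h(z)=m\lambda_h(z)$ and $c_z=\min\{1,\lambda_h(z)\hat N_h/\hat p_z\}$, with $c_z=1$ where $\hat p_z=0$.

In a *killed* process, a trajectory survives the transition $z\to y$ with probability $c_z(y)$. We write $\hat{\mathbb E}^\dagger_\pi$ for the killed fitted model and $\mathbb E^\dagger_\pi$ for the environment killed by the same rule. Functions of $z_h$ count as zero after a kill. In the fitted model, the probability of a kill from $z$ is exactly $u_h(z)$.

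**Objectives.** Let $\psi_\theta(p,N)=\min\{p,\,p^2/(\theta N)\}$, with value $p$ when $N=0$. Define
$$v_h(z)=\int\psi_\theta(\hat p_z,\hat N_h),\qquad U(\pi)=\hat{\mathbb E}^\dagger_\pi\sum_{h\le H-2}u_h(z_h),\qquad W_h(\pi)=\hat{\mathbb E}^\dagger_\pi v_h(z_h).$$
Thus $U$ is the probability of being killed, and $W_h$ measures how thinly step $h+1$ has been sampled.

**Lemma 1 (Planning).** Given $\delta'>0$, each task below can be done with probability $1-\delta'$, in time polynomial in $\max_h|D_h|$, $H$, $m$, $1/\gamma$ and $\log(1/\delta')$.

(a) For $\mathcal J\in\{U,W_0,\dots,W_{H-2}\}$, either certify that $\sup\mathcal J\le2\gamma$, or return a policy with $\mathcal J(\pi)\ge\max\{\gamma,\ \sup\mathcal J-\gamma\}$.

(b) Given $h$ and $z$, construct a probing function with
$$\big(1-\tfrac1H\big)c_z\le1-g\le\big(1-\tfrac1{2H}\big)c_z.\tag{3}$$

> **Algorithm 1: SEAR**
>
> Store $\lceil2000\beta/\gamma^2\rceil$ transitions from $z_0$, with $g=0$. Then repeat:
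>
> 1. Set $\hat T_h=\mathrm{MLE}(D_h)$ for every $h$.
> 2. **Escape.** Plan for $U$. If a policy is returned, run it for one episode, probing as in (3) at each step $h\le H-2$. Go to 1.
> 3. **Refine.** Plan for each $W_h$. If a policy is returned for some $h$, run it for one episode, with $g=0$ before step $h$ and $g=1$ at step $h$. Go to 1.
> 4. Output $\hat T_0,\dots,\hat T_{H-1}$ and halt.

### 5.2 Theoretical results

**Theorem 1.** Let $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, any model output by SEAR satisfies (1), and the following hold.

(a) If the rank is at most $d$, then SEAR halts after
$$O\left(dK\log\frac{H|\Theta|}{\delta}\left[\frac H{\varepsilon^2}+\frac{H^2}{\varepsilon}\log\frac{dH}{\varepsilon}\right]\right)\text{ episodes.}$$

(b) If the norm is at most $B$, then SEAR halts after $O\big(H^3B^2K\log(H|\Theta|/\delta)/\varepsilon^3\big)$ episodes.

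The running time and the number of oracle calls are polynomial in the applicable bound.

With few actions, part (b) can be improved if computation is ignored.

**Theorem 2.** If the norm is at most $B$, there is a learner that achieves (1) with probability $1-\delta$ using $O\big(H^2B^2K^{3/2}\beta\log(H/\varepsilon)/\varepsilon^2\big)$ episodes.

The next result gives lower bounds for both settings.

**Theorem 3.** There are universal constants $c,C>0$ with the following property. Let $D\ge12$, $K\ge2$, $1\le k\le K$ and $\Gamma\ge(HDK)^C$ be integers. Let $\varepsilon\le1/10$, $\delta\le1/4$ and $\Lambda=\log(HDK\log\Gamma/\varepsilon)$. In each case below, there are classes with $|\Phi||\Upsilon|\le\Gamma$ for which the stated bound holds for every learner that achieves (1) within $n$ episodes, with probability $1-\delta$, in every realizable environment.

(a) If $H\ge C\log D$ and $k\le1/(100\varepsilon^2)$, then
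$$n\ge c\,\sqrt k\,HDK\log(\Gamma/\delta)/\varepsilon^2.$$

(b) If $\log\Gamma\ge C\Lambda^2$ and $k\le H^2/(C\Lambda^6)$, then
$$n\ge c\,\sqrt k\,H^2DK\log\Gamma/(\varepsilon\Lambda^7).$$

Every pair in $\Phi\times\Upsilon$ defines a transition density of norm at most $\sqrt D$. For $k=1$ the embeddings also have dimension at most $D$.

- **Bounded rank.** Take $k=1$ and $D=d$. For fixed $\delta$, both terms of Theorem 1(a) are optimal up to logarithms. If $H$ is too small for (b), then (a) already gives the second term up to logarithms. When $H\varepsilon\log(dH/\varepsilon)\le1$, the bounds match up to a universal constant, including their dependence on $\delta$.
- **Bounded norm.** Take $k$ as large as allowed in (a). Together with Theorems 1(b) and 2, this gives the rate $B^2K\min(\sqrt K,1/\varepsilon)\log|\Theta|/\varepsilon^2$, within a factor of $H^3$ and logarithms. For large $K$, parts (a) and (b) show that neither cubic exponent in Theorem 1(b) can be lowered.

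**Challenges in the analysis.** Summing total variation errors along a trajectory would require accuracy $\varepsilon/H$ at each step. We need less, because it suffices to predict probabilities of order $\varepsilon$ within a constant factor. Squared Hellinger error of order $\varepsilon$ over the whole trajectory achieves this. Equation (2) keeps that error below a small fraction of $\gamma+U(\pi)$, so escape episodes are needed only until $U$ falls to order $\varepsilon$. Each step can then be refined separately.

A direct potential argument would lose a logarithm during refinement. We avoid this by restarting the potential whenever the largest remaining uncertainty halves.

For the second lower bound, small losses at many steps must cause an error at a single step. We place the unknown transition behind a series of checkpoints. To pass them with noticeable probability, the learner must solve nearly $H$ separate search problems.

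## 6 Discussion

System identification in low rank MDPs has a smaller minimax rate than reward maximization, and an oracle-efficient algorithm attains it. Three questions remain. We have not determined the logarithmic factors or the dependence on $\delta$ in the $H^2/\varepsilon$ term. Under a norm bound alone, the joint dependence on $H$ and $\varepsilon$ is not settled, and the learner of Theorem 2 is not efficient. Finally, SEAR still uses the sampling oracle.

## Appendix A. Proofs for the structural results

**Proof of Proposition 1.** (a) We use a barycentric spanner (Awerbuch and Kleinberg, 2008). Among the $p_t$, choose a basis of their span with largest absolute determinant. By Cramer's rule, each $p_t$ has coefficients in $[-1,1]$ in this basis. Hence $\max_tp_t$ is at most the sum of the basis densities.

(b) Write $\int p_tg=\langle\phi_t,w_g\rangle$ with $\|\phi_t\|\le1$. For independent random signs $\sigma_t$, let $f=\sum_t\sigma_t\sqrt{\omega_t}\,p_t$. Testing against the indicators of $\{f>0\}$ and $\{f<0\}$ gives
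$$\int|f|\le2B\Big\|\sum_t\sigma_t\sqrt{\omega_t}\,\phi_t\Big\|.$$
The right side has mean at most $2B(\sum_t\omega_t)^{1/2}$. Khintchine's inequality, $(\sum_t\omega_tp_t^2)^{1/2}\le\sqrt2\,\mathbb E|f|$, completes the proof. ∎

**Proof of Proposition 2.** At steps 0 and 1 the state law does not depend on the policy, so the claim is immediate. Consider step $h+1\ge2$, and let $\rho_t$ be the state densities at step $h$. We use the change of density familiar from the little Grothendieck theorem (see Pisier, 2012).

Choose a probability vector $\omega$ maximizing $F=\int S$, where $S=(\sum_t\omega_t\rho_t^2)^{1/2}$. By homogeneity,
$$\int(S^2+\eta\rho_t^2)^{1/2}\le\sqrt{1+\eta}\,F\qquad\text{for all }\eta>0.$$
Subtract $F$, divide by $\eta$, and let $\eta\downarrow0$. Fatou's lemma gives $\int\rho_t^2/S\le F$. So the density $\nu=S/F$ satisfies $\int\rho_t^2/\nu\le F^2\le8B^2$ for every $t$. By Cauchy–Schwarz,
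$$q_t(y)\le\int\rho_t(x)\max_aT_h(y\mid x,a)\le\sqrt8B\Big(\int\nu(x)\sum_aT_h(y\mid x,a)^2\Big)^{1/2}.$$
The last factor has integral at most $\sqrt{8K}\,B$ over $y$. To see this, apply Proposition 1(b) with equal weights to rows sampled independently from $\nu\times\mathrm{Unif}[K]$, and pass to the limit by the strong law and Fatou's lemma. ∎

## Appendix B. Analysis of SEAR

Give the $i$th call to Lemma 1 failure probability $\delta/(4i^2)$. For the analysis, replace any invalid answer by a valid one. This changes the run with probability at most $\delta/2$.

Write $e_h(z)=\mathsf H^2(p_z,\hat p_z)$ and $\bar e_h(x)=\max_ae_h(x,a)$. We work on the event of Lemma 5, on which every round satisfies
$$e_0(z_0)\le\frac{\gamma^2}{1000},\qquad\mathsf H^2(N_h,\hat N_h)\le2\beta,\qquad\int\hat N_h\,\bar e_{h+1}\le\frac m{1000}.\tag{4}$$

### B.1 Simulation and correctness

**Lemma 2.** Every policy satisfies $\hat{\mathbb E}^\dagger_\pi\sum_he_h(z_h)\le(\gamma+U(\pi))/1000$. For every function $F\in[0,1]$ of the killed trajectory,
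$$\mathbb E^\dagger_\pi F\le2\hat{\mathbb E}^\dagger_\pi F+(\gamma+U(\pi))/50,$$
and the same holds with the two expectations exchanged.

*Proof.* The surviving part of a fitted row is $c_z\hat p_z\le\lambda_h(z)\hat N_h$. By (4), $\int c_z\hat p_z\,\bar e_{h+1}\le u_h(z)/1000$. Summing over $h$ and adding $e_0(z_0)$ gives the first claim. The two killed processes differ only in their transitions. By Lemma 7, their squared Hellinger distance is at most $(\gamma+U(\pi))/100$, which gives the second claim. ∎

Suppose a round reaches line 3, so that $\sup U\le2\gamma$. Then every $f\in[0,1]$ satisfies
$$\mathbb E_\pi f(z_h)\le2\hat{\mathbb E}^\dagger_\pi f(z_h)+4.06\gamma,\qquad\hat{\mathbb E}^\dagger_\pi f(z_h)\le2\mathbb E_\pi f(z_h)+0.06\gamma.\tag{5}$$
For the first inequality, take $F=1$ if the trajectory is killed before $z_h$, and $F=f(z_h)$ otherwise. For the second, use $\mathbb E^\dagger_\pi f\le\mathbb E_\pi f$.

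Now suppose SEAR halts. At step 0, criterion (1) follows from (4). Let $f(x,a)$ be the total variation error at step $h+1$. Apply Lemma 8(a) with $t=\max_af(\cdot,a)$, noting that $t^2\le\bar e_{h+1}$. This gives
$$\hat{\mathbb E}^\dagger_\pi f(z_{h+1})\le W_h(\pi)+\theta m/1000\le2.001\gamma.$$
By (5), $\mathbb E_\pi f(z_{h+1})\le9\gamma=\varepsilon$. This proves (1).

### B.2 Counting escape episodes

In this subsection, sums along an episode range over the steps $h\le H-2$ at which the action comes from the planned policy. The probe is excluded.

**Lemma 3.** Suppose that, at the start of an escape episode, functions $A_h\ge0$ satisfy $u_h\le A_h+6e_h+\gamma/(4H)$. Then $\min\{1,\sum_hA_h(z_h)\}$ has conditional mean at least $\gamma/20$ in that episode.

*Proof.* Let $U=U(\pi)\ge\gamma$ and $S=\sum_h\min\{u_h,A_h\}(z_h)$. Lemma 2 gives
$$\hat{\mathbb E}^\dagger_\pi S\ge U-0.012U-\gamma/4\ge0.73U.$$
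If $S>1$, let $j$ be the first step at which its partial sum exceeds 1. Given the history through $z_j$, the fitted mean of $\sum_{h\ge j}u_h(z_h)$ is a kill probability, so it is at most 1. Hence
$$\hat{\mathbb E}^\dagger_\pi S\le\hat{\mathbb E}^\dagger_\pi\big[\min\{1,S\}+\mathbf 1\{S>1\}\big]\le2\,\hat{\mathbb E}^\dagger_\pi\min\{1,S\}.$$
By Lemma 2, $\mathbb E^\dagger_\pi\min\{1,S\}\ge(0.365-0.04)U/2\ge0.16\gamma$.

Finally, $\min\{1,S\}$ is a sum of nonnegative increments, each determined by a surviving prefix of the trajectory. By (3), the law of such prefixes in the actual episode is at least $(1-1/H)^{H-1}\ge1/3$ times their law in the killed environment. The claim follows since $0.16/3>1/20$. ∎

By Lemma 6, except with probability $e^{-\beta}$, the first $n$ escape episodes satisfy, for every $n$,
$$n\gamma/20\le2\sum_{\text{episodes}}\sum_hA_h(z_h)+2\beta.\tag{6}$$
We choose $A_h$ separately for the two settings. Note that (3) implies $g\ge\max\{1-c_z,\,1/(2H)\}$.

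**Bounded rank.** Let $p_1,\dots,p_{t-1}$ be the true rows visited at step $h$ in earlier escape episodes. Then $\sum_{i<t}p_i\le2HN_h$. Let $s(z)$ be the gauge of $p_z$ with respect to the body $Z_{t-1}$ of Lemma 9(c), with $R=2Hm$. By (4), every $f\in[0,1]$ satisfies
$$\int p_zf\le2Hs(z)\Big(m+\int N_hf\Big)\le4Hs(z)\Big(m+\int\hat N_hf\Big).$$
For $f=\mathbf 1\{\hat p_z>\lambda_h(z)\hat N_h\}$, equation (2) gives
$$u_h(z)\Big(1+\frac1m\int\hat N_hf\Big)=\int\hat p_zf\le2\int p_zf+2e_h(z).$$
So we may take $A_h=4Rs$. Lemma 9(c) and (6) give
$$n\gamma/20\le16HRd\log(1+n/R)+2\beta.$$
Therefore $n=O\big(H^2dm\gamma^{-1}\log(Hd/\gamma)\big)$.

**Bounded norm.** Put $\lambda_*=\gamma/(4Hm)$ and $A_h(z)=6\int(1-c_z)\psi_{\lambda_*}(p_z,N_h)$.

If $\lambda_h(z)<\lambda_*$, then $u_h(z)<\gamma/(4H)$. Otherwise $\psi_{\lambda_*}(\hat p_z,\hat N_h)=\hat p_z$ wherever $c_z<1$. In that case Lemma 8(b) and (4) give
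$$u_h(z)=\int(1-c_z)\hat p_z\le A_h(z)+6e_h(z)+12\lambda_*\beta,$$
and $12\lambda_*\beta\le\gamma/(4H)$. So Lemma 3 applies. Since $1-c_z\le g$, Lemma 9(b) and (6) give
$$n\gamma/20\le108HB\sqrt{n/\lambda_*}+2\beta.$$
Therefore $n=O(H^3B^2m/\gamma^3)$.

### B.3 Counting refinement episodes

Fix $h$. Define $v^\star(z)=\int\psi_\theta(p_z,N_h)\in[0,1]$ and $\tau=\sup_\pi\mathbb E_\pi v^\star(z_h)$. Since $N_h$ only grows, $\tau$ never increases during the run.

**Lemma 4.** A policy used to refine step $h$ satisfies $\mathbb E_\pi v^\star(z_h)\ge\max\{\gamma/20,\ \tau/600\}$.

*Proof.* By Lemma 8(b) and (4), $v_h\le6v^\star+6e_h+12\theta\beta$, and likewise with $v_h$ and $v^\star$ exchanged. By Lemma 2, the last two terms have fitted mean at most $0.02\gamma$ under every policy.

Let $W=W_h(\pi)\ge\gamma$. By (5), $W\le12\,\mathbb E_\pi v^\star+0.38\gamma$, so $\mathbb E_\pi v^\star\ge W/20$. Also $\sup W_h\le2W$, so (5) gives
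$$\tau\le2(12W+0.02\gamma)+4.06\gamma\le30W.\qquad∎$$

**Bounded rank.** Group the refinement episodes for step $h$ into phases, where phase $j$ has $\tau\in(2^{-j-1},2^{-j}]$. By Lemma 4, only phases with $2^{-j}\ge\gamma/20$ occur.

Fix a phase and put $b=2^{-j}$. Let $N^{(t)}$ be the value of $N_h$ before its $t$th episode, and let $p_t$ be the true row visited at step $h$ in that episode. Then $\int\psi_\theta(p_t,N^{(t)})$ has conditional mean at least $b/1200$, while $\int\psi_\theta(p_t,N^{(1)})$ has conditional mean at most $b$.

Apply Lemma 6 to both sequences with $L=1/\theta$. Then apply Lemma 9(a) with $C=d$, which Proposition 1(a) permits. The first $n$ episodes of the phase satisfy
$$\frac{nb}{1200}\le\frac{6d}\theta\log\Big(2+\frac{2\theta nb}d\Big)+\frac2\theta.$$
Thus $\theta nb/d$ is bounded by a universal constant. Summing the geometric series over phases gives $O(d/(\theta\gamma))=O(dm/\gamma^2)$ episodes for step $h$.

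**Bounded norm.** Lemma 4, Lemma 6 with $L=\beta$, and Lemma 9(b) give $n\gamma/20\le18B\sqrt{n/\theta}+2\beta$. So step $h$ has $O(B^2m/\gamma^3)$ refinement episodes.

**Final steps.** Adding the initial, escape and refinement episodes gives both bounds of Theorem 1. Lemma 5 fails with probability at most $2H|\Theta|e^{-\beta}$. The remaining uses of Lemma 6 fail with probability at most
$$(H+2)e^{-\beta}+2H\log_2(40/\gamma)\,e^{-m/\gamma}\le3He^{-\beta}.$$
These probabilities total at most $\delta/2$. The running time follows from Lemma 1. ∎

## Appendix C. Planning

We prove Lemma 1 by dynamic programming on a random mesh, in the manner of Rust (1997). Let $n=\max_h|D_h|$.

**The mesh.** Draw $J$ records $(z,\cdot,g)$ independently and uniformly from $D_h$. For each, sample $y\sim\hat p_z$ and give $y$ weight $|D_h|g(y)/J$. Call the resulting measure $\tilde N_h$, taking it to be zero if $D_h$ is empty. Meshes at different steps are independent. For a fixed $f\in[0,1]$, Hoeffding's inequality gives
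$$\Big|\int f\,d\tilde N_h-\int f\hat N_h\Big|\le\xi\tag{7}$$
except with probability $2e^{-2J\xi^2/n^2}$.

Let $w_z=\hat p_z/\hat N_h$ on $\{\hat N_h>0\}$, and let $\lambda=\lambda_h(z)$. Because $\int\hat p_z=1$,
$$m\lambda+\int\min\{w_z,\lambda\}\hat N_h=1,\qquad v_h(z)=1-\int w_z(1-w_z/\theta)_+\hat N_h.$$
Both integrands lie in $[0,1]$. Define $\tilde\lambda$ and $\tilde v_h(z)$ by the same equations with $\tilde N_h$ in place of $\hat N_h$. The equation for $\tilde\lambda$ is piecewise linear. Both of its summands are nondecreasing, so (7) for $f=\min\{w_z,\lambda\}$ implies
$$m|\tilde\lambda-\lambda|+\int\big|\min\{w_z,\tilde\lambda\}-\min\{w_z,\lambda\}\big|\,d\tilde N_h\le\xi.\tag{8}$$

**Part (a).** Let $r_h$ be the reward at step $h$ in the chosen objective, namely $u_h$, $v_h$ or 0. Let $\tilde r_h$ be the corresponding estimate $m\tilde\lambda$, $\tilde v_h$ or 0. Starting from $\tilde V_{H-1}=0$, set
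$$\tilde Q_h(z)=\operatorname{clip}_{[0,1]}\Big(\tilde r_h(z)+\int\min\{w_z,\tilde\lambda\}\tilde V_{h+1}\,d\tilde N_h\Big),\qquad\tilde V_h(x)=\max_a\tilde Q_h(x,a).$$
Only values at mesh points need to be stored. From them, $\tilde Q_h$ can be evaluated anywhere.

The exact backup $r_h(z)+\int c_z\hat p_z\tilde V_{h+1}$ lies in $[0,1]$. For $U$, this holds because $\int c_z\hat p_z=1-u_h(z)$. For the other objectives, only one step has a reward. The function $\tilde V_{h+1}$ is independent of $\tilde N_h$. So by (7) and (8), for each fixed $z$, $\tilde Q_h(z)$ is within $3\xi$ of the exact backup, except with probability $\kappa=6e^{-2J\xi^2/n^2}$. Call $z$ *bad* if this fails.

Under any policy, the surviving state density at step $h\ge1$ is at most $\hat N_{h-1}$. Summed over steps and actions, the $\hat N_{h-1}$-mass of bad pairs has mean at most $HKn\kappa$. Take $\xi=\gamma/(8H)$ and $J$ of order $n^2\xi^{-2}\log(HKn/(\xi\delta'))$. By Markov's inequality, with probability $1-\delta'$ that mass is at most $\xi$ and $z_0$ is not bad.

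On this event, the expected sum of absolute Bellman residuals is at most $4H\xi=\gamma/2$ under every policy. Telescoping gives
$$\sup\mathcal J\le\tilde Q_0(z_0)+\gamma/2,\qquad\mathcal J(\pi_{\rm greedy})\ge\tilde Q_0(z_0)-\gamma/2.$$
Certify if $\tilde Q_0(z_0)\le3\gamma/2$, and otherwise return the greedy policy.

**Part (b).** We have $\lambda\ge1/(m+n)$. Use a fresh mesh with $\xi=1/(4H(m+n))$, and put $\lambda'=(\tilde\lambda-\xi)_+$. By (8), $(1-\frac1{2H})\lambda\le\lambda'\le\lambda$. Hence
$$g=1-\big(1-\tfrac1{2H}\big)\min\{1,\lambda'\hat N_h/\hat p_z\}$$
satisfies (3), where the minimum is 1 wherever $\hat p_z=0$.

Each stored $g$ is specified by $\lambda'$, the model fitted at that time, and the earlier records. Evaluating these functions at a point in chronological order gives $\hat N_h$ at that point with $O(n^2)$ density evaluations. ∎

## Appendix D. Proof of Theorem 2

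We combine Proposition 2 with the standard elimination argument under coverability.

Let $\mathcal V_h$ contain the members of $\Theta$ whose log-likelihood on the step $h$ data is within $\beta$ of the maximum. Suppose some policy gives two models in $\prod_h\mathcal V_h$ trajectory laws more than $\varepsilon/2$ apart in total variation. Then run that policy for one episode and repeat. Otherwise output any model in $\prod_h\mathcal V_h$.

Let $\rho_{t,h}$ be the true state-action density at step $h$ in episode $t$, and let $N_{t,h}=\sum_{i<t}\rho_{i,h}$. With probability $1-3H|\Theta|e^{-\beta}$, the following hold at all times.

- We have $T_h\in\mathcal V_h$, by Ville's inequality for likelihood ratios.
- Each $T\in\mathcal V_h$ has total squared Hellinger error at most $3\beta$ on the data, by (9) below.
- That error has integral at most $10\beta$ against $N_{t,h}$, by Lemma 6.

On halting, the output's trajectory law is within $\varepsilon/2$ of the truth under every policy. This implies (1), because an expected conditional total variation is at most twice the total variation of the joint laws.

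In each episode, one of the two models is more than $\varepsilon/4$ from the truth. Its one-step total variation errors $f_h$ therefore satisfy $\sum_h\int\rho_{t,h}f_h>\varepsilon/4$. With $\eta=\varepsilon/(80H\beta)$, Lemma 8(a) gives $\sum_h\int\psi_\eta(\rho_{t,h},N_{t,h})\ge\varepsilon/8$. By Proposition 2, Lemma 9(a) applies with $C=8B^2K^{3/2}$. Thus
$$n\varepsilon/8\le(3HC/\eta)\log(1+\eta n/C),$$
which gives $n=O(H^2C\beta\varepsilon^{-2}\log(H/\varepsilon))$. ∎

## Appendix E. Lower bounds

**A common component.** Both constructions are latent variable models: $\phi$ gives a distribution over latent states, and $\mu$ gives their emission laws. Unless stated otherwise, a latent state emits its own name.

Let $s=2^\ell$ be the largest power of two not exceeding $D/12$. Put $\zeta=k^{-1/2}$ and $M=\lfloor\Gamma/(DK^2)\rfloor\ge\sqrt\Gamma$.

A *router* is a binary tree with $s$ leaves, navigated deterministically. At each leaf, the first $k$ actions aim at $k$ distinct *sites*, giving $sk$ sites in all. The chosen site is reached with probability $\zeta$ and missed otherwise. Surplus actions copy the first action.

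There will be at most four further latent states. For $k=1$, the dimension is at most $3s+3\le D$. For general $k$, multiply the site coordinates of $\phi$ by $1/(\sqrt2\zeta)$ and the others by $1/\sqrt2$, and rescale $\mu$ inversely. Then $\|\phi\|\le1$, and every $g\in[0,1]$ satisfies
$$\Big\|\int\mu g\Big\|^2\le2(sk\zeta^2+2s+3)\le D.$$

### E.1 Proof of Theorem 3(a)

Following Domingues et al. (2021), the first transition leads to a waiting state, from which the agent enters the router when it chooses. A miss leads to an absorbing dead state. In the null environment, any action at a site emits a uniform $y\in\{\pm1\}^M$, after which the agent dies.

An alternative environment selects one triple (step, site, action) and a coordinate $i\in[M]$. At that triple it uses another latent state, with emission law $2^{-M}(1+\Delta y_i)$, where $\Delta=5\varepsilon/\zeta\le1/2$. This requires $|\Phi|=1+skK$ and $|\Upsilon|=M$.

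Some policy reaches the triple with probability $\zeta$ in both environments, and $\zeta\Delta/2>2\varepsilon$. Hence no output satisfies (1) for both.

There are at least $HskK/2$ reachable triples. An episode visits at most one, and does so with probability at most $\zeta$. Fix a triple whose expected number of visits under the null is $V\le2n\zeta/(HskK)$.

Let $i$ be uniform and put $n_0=\lfloor\log M/(2\Delta^2)\rfloor$. The law of $n_0$ emissions at the triple has $\chi^2$-divergence from the null equal to
$$\big((1+\Delta^2)^{n_0}-1\big)/M\le M^{-1/2}.$$
The first $n_0$ emissions can therefore be coupled to agree with probability at least $3/4$. The two transcripts must be at least $1/2$ apart in total variation. So under the null the triple is visited more than $n_0$ times with probability at least $1/4$, and $V\ge\log M/(8\Delta^2)$.

For fixed $i$, the relative entropy of the null transcript from the alternative is at most $V\Delta^2$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-V\Delta^2}$. Combining the two bounds, $V=\Omega(\log(M/\delta)/\Delta^2)$. Thus
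$$n=\Omega\big(HskK\zeta\log(M/\delta)/\varepsilon^2\big),$$
and $k\zeta=\sqrt k$. ∎

### E.2 Proof of Theorem 3(b)

Set
$$L=\lceil20\Lambda\rceil,\qquad G=\Big\lfloor\frac H{100\Lambda^2}\Big\rfloor,\qquad\alpha=\frac\Lambda{\zeta G},\qquad n_0=\Big\lfloor\frac{\log M}{100\alpha\Lambda}\Big\rfloor.$$
For large $C$, the hypotheses make $\Lambda$ large and give $\alpha\le1/8$, $\log(2/\alpha)\le\Lambda$ and $n_0\ge1$. Suppose $n$ is below the claimed bound. In particular, $n\le e^{2\Lambda}$.

**The environment.** The first transition leads to the root of the router with probability $5\varepsilon$, and to the dead state otherwise. Then come $L$ *blocks*, each of $G$ *stages*. A stage is one pass through the router and takes $\ell+2$ steps.

A site emits its name and a fresh *context* $q\subseteq[M]$, which contains each element independently with probability $\alpha$. One action at the site skips, returning the agent to the root for the next stage. A miss also returns it there, through a delay state. The other $K-1$ actions are *tries*. A successful try leads to a key state, which persists to the end of the block. A failed try leads to the dead state. After each block, a checkpoint step sends the key state to the root and every other state to the dead state.

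Call a pair (site, try action) an *arm*. There are $A=sk(K-1)$ arms. Each stage has a secret arm and a secret element $i\in[M]$, all uniform and independent. A try of the secret arm succeeds exactly when $i\in q$. Any other try succeeds independently with probability $\alpha$.

After the last checkpoint, the root leads to the key state or the dead state, according to a uniform secret bit. Any remaining steps use a fixed kernel. The construction takes at most $H$ steps, with $|\Phi|\le AM+4\le\Gamma$ and $|\Upsilon|=1$.

An informed policy aims at the secret site and tries the secret arm only when $i\in q$. It fails each block with probability at most $(1-\zeta\alpha)^G\le e^{-\Lambda}$. So it reaches the final root with probability at least $5\varepsilon/2$, and no output satisfies (1) for both values of the bit. We will show that the learner ever reaches the final root with probability less than $1/2$. Its success probability is then less than $3/4$.

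**An idealized experiment.** Call an arm of a stage *exhausted* once it has been tried $n_0$ times. Call the stage *solved* once its secret arm is exhausted.

Given the secret arms and the history, a stage's secret element is uniform on the set $S$ of elements consistent with past tries. So a try of the secret arm succeeds with probability $|S\cap q|/|S|$. In the idealized experiment, we replace this probability by $\alpha$ for the first $n_0$ tries. Later tries follow the original rule, and fail if $S$ is empty.

We couple the two experiments. If $|S|\ge\sqrt M$, Chebyshev's inequality shows that a fresh context satisfies
$$\big||S\cap q|/|S|-\alpha\big|\le M^{-1/8}\le\alpha/2,$$
except with probability $M^{-1/4}$. Put $r=\log M/(10\Lambda)$. By a Chernoff bound, the $n_0$ independent coins of a stage give more than $r$ successes with probability at most $e^{-r/2}$. Outside these events, induction shows that an unsolved stage always has
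$$|S|\ge M(\alpha/2)^r(1-3\alpha/2)^{n_0}\ge Me^{-\Lambda r-2\alpha n_0}\ge\sqrt M.$$
There are at most $nH$ site visits. The experiments therefore disagree with probability at most $2nHM^{-1/8}+He^{-r/2}\le1/8$.

**Few stages are solved.** Work in the idealized experiment. An episode makes at most one try per block, so the total number $X$ of exhausted arms has $\mathbb EX\le5\varepsilon nL/n_0$.

Given the history and the record of solved stages, the secret arm of an unsolved stage is uniform among its unexhausted arms. While fewer than $A/2$ of its arms are exhausted, exhausting another solves the stage with probability at most $2/A$. At most $2X/A$ stages ever have $A/2$ or more exhausted arms. So the expected number of solved stages is at most $4\mathbb EX/A$.

By Markov's inequality, more than $L/(8\zeta\alpha)$ stages are solved with probability at most $160\varepsilon n\zeta\alpha/(An_0)$. This is at most $1/8$ for small $c$, because
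$$\frac{An_0}{\zeta\alpha}=\Omega\Big(\frac{s\sqrt kK\log M}{(\zeta\alpha)^2\Lambda}\Big)=\Omega\Big(\frac{\sqrt kH^2DK\log\Gamma}{\Lambda^7}\Big).$$

**The checkpoints stop the learner.** Consider an episode that begins with at most $L/(8\zeta\alpha)$ solved stages. At least $L/2$ blocks then contain at most $1/(4\zeta\alpha)$ solved stages each.

In such a block, each solved stage yields a success at its secret arm with probability at most $\zeta\alpha$. A success from an independent coin has probability at most $\alpha$, since only one try is made. Conditionally on the past, the block is passed with probability at most $1/4+1/8<1/2$. The episode thus reaches the final root with probability at most $2^{-L/2}$.

In total, the learner reaches the final root with probability at most $1/8+1/8+n2^{-L/2}<1/2$. ∎

## Appendix F. Maximum likelihood estimation

The first step of the next proof is the usual likelihood argument (Zhang, 2006; Agarwal et al., 2020), made uniform in time.

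**Lemma 5.** With probability at least $1-2H|\Theta|e^{-\beta}$, the bounds (4) hold in every round, for all $h\le H-2$.

*Proof.* For $T\in\Theta$, write $e^T_h(z)=\mathsf H^2(T(\cdot\mid z),T_h(\cdot\mid z))$. Along $D_h$, the product
$$\prod_i\sqrt{T(y_i\mid z_i)/T_h(y_i\mid z_i)}\;\exp\big(e^T_h(z_i)/2\big)$$
is a nonnegative supermartingale. By Ville's inequality, except with probability $H|\Theta|e^{-\beta}$, we have for all $T$ and $h$ and at all times
$$\sum_ie^T_h(z_i)\le2\beta+\sum_i\log\frac{T_h(y_i\mid z_i)}{T(y_i\mid z_i)}.\tag{9}$$
For the MLE, the last sum is nonpositive, so $\sum_{D_h}e_h(z_i)\le2\beta$. This gives the first bound in (4). It also gives the second, because $\mathsf H^2$ is subadditive over sums of measures and $g\le1$.

For the third, fix $T$. For the $i$th record of $D_h$, let $Y_i=\frac12e^T_{h+1}(y_i,a_i)$ if it is followed by a probe with action $a_i$, and let $Y_i=0$ otherwise. Conditionally on the history before $y_i$ is drawn, $Y_i$ has mean at least
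$$\frac1{2K}\int g_i\,p_{z_i}\max_ae^T_{h+1}(\cdot,a).$$
Apply Lemma 6 with $L=\beta$ for every $T$ and $h$. For $T=\hat T_{h+1}$ we have $\sum_iY_i\le\beta$, since probes are stored in $D_{h+1}$. Hence $\int N_h\bar e_{h+1}\le8K\beta$. Since $\bar e_{h+1}\le2$,
$$\int\hat N_h\bar e_{h+1}\le16K\beta+4\mathsf H^2(N_h,\hat N_h)\le24K\beta=m/1000.\qquad∎$$

## Appendix G. Auxiliary lemmas

**Lemma 6.** Let $Y_t\in[0,1]$ be adapted, with conditional means $\mu_t$. Each of the bounds
$$\sum_{t\le n}\mu_t\le2\sum_{t\le n}Y_t+2L,\qquad\sum_{t\le n}Y_t\le2\sum_{t\le n}\mu_t+L$$
holds for all $n$ simultaneously with probability at least $1-e^{-L}$.

*Proof.* Apply Ville's inequality to the supermartingales $\exp\sum(\mu_t/2-Y_t)$ and $\exp\sum(Y_t-2\mu_t)$. ∎

The next inequality is known (Jayram, 2009; Foster et al., 2024). We include a short proof.

**Lemma 7.** Let $P$ and $\hat P$ be laws of a finite sequence. Let $\epsilon_j$ be the squared Hellinger distance between their conditional laws for coordinate $j$, given the earlier coordinates. Then $\mathsf H^2(P,\hat P)\le10\,\mathbb E_{\hat P}\sum_j\epsilon_j$.

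*Proof.* Let $P_j$ and $\hat P_j$ be the densities of the first $j$ coordinates. Stop the sequence when $P_j>4\hat P_j$. Revealing coordinate $j+1$ lowers the Hellinger affinity of the stopped laws by
$$\tfrac12\int_{\text{not stopped}}\sqrt{P_j\hat P_j}\;\epsilon_{j+1}\le\mathbb E_{\hat P}\,\epsilon_{j+1}.$$
So the stopped laws have squared distance at most $2\,\mathbb E_{\hat P}\sum_j\epsilon_j$. The continuations of a stopped prefix contribute at most $P_j+\hat P_j\le5\big(P_j^{1/2}-\hat P_j^{1/2}\big)^2$ to $\mathsf H^2(P,\hat P)$. Sequences that never stop contribute equally to both distances. ∎

**Lemma 8.** Let $\theta>0$ and $p,p',N,N'\ge0$.

(a) For $t\in[0,1]$, we have $pt\le\psi_\theta(p,N)+\theta Nt^2$.

(b) $\psi_\theta(p',N')\le6\big[\psi_\theta(p,N)+(\sqrt{p'}-\sqrt p)^2+\theta(\sqrt{N'}-\sqrt N)^2\big]$.

*Proof.* (a) If $p\le\theta Nt$, the second term bounds $pt$. Otherwise the first does.

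(b) With $a=\sqrt p$ and $b=\sqrt{\theta N}$, we have $\sqrt{\psi_\theta}=\min\{a,a^2/b\}$. This is 2-Lipschitz in $a$ and 1-Lipschitz in $b$. Apply Cauchy–Schwarz with the coefficients $(1,2,1)$. ∎

**Lemma 9 (Potentials).** Let $p_1,\dots,p_n$ be probability densities, and let $\theta\in(0,1]$.

(a) If $\int\max_tp_t\le C$ and $N^{(t)}\ge N^{(1)}+\sum_{i<t}p_i$, with $N^{(1)}\ge0$, then
$$\sum_t\int\psi_\theta(p_t,N^{(t)})\le\frac{3C}\theta\log\Big(1+\frac\theta C\sum_t\int\psi_\theta(p_t,N^{(1)})\Big).$$

(b) Suppose the $p_t$ are rows of a kernel of norm at most $B$, and $N^{(t)}\ge\sum_{i<t}g_ip_i$ for functions $g_i\in[0,1]$. Then
$$\sum_t\int g_t\,\psi_\theta(p_t,N^{(t)})\le9B\sqrt{n/\theta}.$$

(c) Suppose the $p_t$ lie in a subspace $E\subseteq L_1$ of dimension at most $d$, and let $R\ge1$. Define
$$Z_t=\Big\{q\in E:\int|q|\le R\Big\}+\sum_{i\le t}[-p_i,p_i].$$
Then the gauges $s_t=\min\{s\ge0:p_t\in sZ_{t-1}\}$ satisfy $\sum_ts_t\le2d\log(1+n/R)$.

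*Proof.* (a) Work at a point where $\nu=\max_tp_t>0$. Put $a_t=\psi_\theta(p_t,N^{(1)})$, $A_t=\sum_{i\le t}a_i$ and $\sigma=\max\{\nu,\theta N^{(1)}\}$. Then $p_t^2/\sigma\le a_t\le p_t\nu/\sigma$, so $N^{(t)}\ge\sigma A_{t-1}/\nu$. Using also $\theta a_t\le\nu$, we get
$$\psi_\theta(p_t,N^{(t)})\le a_t\min\Big\{1,\frac\nu{\theta A_{t-1}}\Big\}\le\frac{3\nu a_t}{\nu+\theta A_t}.$$
The sum over $t$ is at most $(3\nu/\theta)\log(1+\theta A_n/\nu)$. Integrate, apply Jensen's inequality, and note that $C\log(1+x/C)$ increases with $C$.

(b) Work pointwise, and put $S=(\sum_tp_t^2)^{1/2}$ and $a=S/\sqrt\theta$. The terms with $\sum_{i<t}g_ip_i\le a$ total at most $a+S\le2a$. The other terms total at most $S^2/(\theta a)=a$. Integrate and apply Proposition 1(b).

(c) This is a zonotope volume argument, as in Huang and Cheng (2026). Fix a Euclidean structure on $E$. Since $Z_{t-1}$ is convex and symmetric, its longest chord parallel to $p_t$ has length $2\|p_t\|/s_t$. Adding the segment $[-p_t,p_t]$ lengthens every such chord by $2\|p_t\|$. Hence $\operatorname{vol}Z_t\ge(1+s_t)\operatorname{vol}Z_{t-1}$. Since $Z_n\subseteq(1+n/R)Z_0$, we get $\sum_t\log(1+s_t)\le d\log(1+n/R)$. Finally, $s_t\le1/R\le1$, so $s_t\le2\log(1+s_t)$. ∎

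## References

- A. Agarwal, S. Kakade, A. Krishnamurthy and W. Sun (2020). FLAMBE: Structural complexity and representation learning of low rank MDPs. arXiv:2006.10814.
- P. Amortila, D. Foster, N. Jiang, A. Sekhari and T. Xie (2024a). Harnessing density ratios for online reinforcement learning. arXiv:2401.09681.
- P. Amortila, D. Foster and A. Krishnamurthy (2024b). Scalable online exploration via coverability. arXiv:2403.06571.
- B. Awerbuch and R. Kleinberg (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*.
- Y. Cheng, R. Huang, J. Yang and Y. Liang (2023). Improved sample complexity for reward-free reinforcement learning under low-rank MDPs. arXiv:2303.10859.
- O. Domingues, P. Ménard, E. Kaufmann and M. Valko (2021). Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*.
- D. Foster, Y. Han, J. Qian and A. Rakhlin (2024). Online estimation via offline estimation: An information-theoretic framework. *NeurIPS*.
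- N. Golowich, A. Moitra and D. Rohatgi (2023). Exploring and learning in sparse linear MDPs without computationally intractable oracles. arXiv:2309.09457.
- A. Huang, J. Chen and N. Jiang (2023). Reinforcement learning in low-rank MDPs with density features. arXiv:2302.02252.
- R. Huang and J. Cheng (2026). Near-optimal PAC learning for low-rank MDPs. arXiv:2612.28975.
- T. S. Jayram (2009). Hellinger strikes back: A note on the multi-party information complexity of AND. *RANDOM*.
- Z. Mhammedi, A. Block, D. Foster and A. Rakhlin (2023). Efficient model-free exploration in low-rank MDPs. arXiv:2307.03997.
- A. Modi, J. Chen, A. Krishnamurthy, N. Jiang and A. Agarwal (2021). Model-free representation learning and exploration in low-rank MDPs. arXiv:2102.07035.
- G. Pisier (2012). Grothendieck's theorem, past and present. *Bulletin of the AMS*.
- J. Rust (1997). Using randomization to break the curse of dimensionality. *Econometrica*.
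- M. Uehara, X. Zhang and W. Sun (2022). Representation learning for online and offline RL in low-rank MDPs. arXiv:2110.04652.
- T. Xie, D. Foster, Y. Bai, N. Jiang and S. Kakade (2023). The role of coverage in online reinforcement learning. arXiv:2210.04157.
- Z. Yang, C. Jin, Z. Wang, M. Wang and M. Jordan (2020). On function approximation in reinforcement learning: Optimism in the face of large state spaces. *NeurIPS*.
- T. Zhang (2006). From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics*.
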